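# The capacity of neuronal state machines under worst-case weight and rate noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks can embed finite state machines, but it has not been known how large a machine fits into a network whose synapses and neurons are both unreliable. We determine this capacity, up to logarithmic factors, for continuous-time linear threshold neurons with bounded rates. Every weight may fluctuate by a fraction $\varepsilon$ of its value, and the rates may be perturbed by a total amount equal to the output of $f$ neurons. Both kinds of noise are worst-case and persist indefinitely. We prove that $N$ neurons can implement every automaton with about

$$\frac{N^2}{1+\varepsilon^2 f}$$

states, and that no architecture or neural code does better. The law holds for $1/N\le\varepsilon\le1/2$ and for $f$ from 1 up to order $N/\log^6N$. It assumes a fixed alphabet, a linear readout, polynomial time per symbol, and weights of at most exponential range. In particular, with 50% weight noise the number of neurons needed for $m$ states is $\sqrt{mf}$, up to logarithmic factors, for $1\le f\le m$. When both kinds of noise are a fixed fraction of the signal, the number of neurons must grow at least linearly with the number of states.

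## 1 Introduction

A cortical pyramidal cell receives thousands of synapses, many of them from nearby cells (Binzegger et al., 2004). A richly connected group of $N$ neurons therefore has far more parameters than it has neurons. However, the efficacy of each synapse varies over time, and so does the rate of each neuron. It is not obvious how many of these parameters can contribute to a computation that has to be reliable.

State dependent processing gives this question a precise form. A deterministic finite automaton (DFA) has $m$ states, one of them initial and some of them accepting. A table assigns a next state $q\cdot a$ to each state $q$ and input symbol $a$. Rutishauser and Douglas (2009) showed how to embed a DFA in two coupled winner-take-all maps, with transition neurons carrying activity from one map to the other. In simulations their networks withstood two kinds of noise: fluctuations of each weight in proportion to its value, and additive noise on each unit. Their design dedicates units to every state, so its size is linear in $m$. They left open whether a code that shares units between states would need fewer.

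Without noise it does, since $O(\sqrt m)$ threshold units suffice (Horne and Hush, 1993; Indyk, 1995). Simulations of attractor networks with sparse distributed codes also show a nearly quadratic number of states (Cotteret et al., 2022, 2024). But these results do not say what reliability costs. Protecting a network of $\sqrt m$ units against $f$ failures by replication takes $f\sqrt m$ units. An elementary count of parameters leaves room for $\sqrt m+f$.

Here we show that, under worst-case versions of the two kinds of noise, the answer is

$$N\approx\sqrt m+\varepsilon\sqrt{mf}+f$$

up to logarithmic factors, in the model and parameter range of sections 2.1 and 2.2. The middle term arises from the interaction of the two kinds of noise. We prove that it is unavoidable for any connectivity and any representation of the states, whether sparse or dense, static or dynamic. We also construct continuous-time networks that attain it and never make an error, however long the input.

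## 2 Results

### 2.1 Network and noise

We fix an alphabet of at least two symbols. Unspecified constants depend only on its size, and logarithms are natural.

A network has $N$ units with rates $x_i$. It has one input line $s_a$ for each symbol, and one more for a start signal. Time is measured in units of the neuronal time constant, and each rate in units of its peak value. The dynamics are

$$\dot x_i+x_i=\varphi(h_i)+\xi_i(t),\qquad h_i=\sum_jW_{ij}(t)x_j+\sum_aU_{ia}(t)s_a(t)-T_i(t). \tag{1}$$

Here $\varphi(h)=\min\{1,\max\{0,h\}\}$. A network of non-saturating neurons whose inputs stay below the peak is a special case. The nominal weights and thresholds are real numbers of unlimited precision. We require only that the nonzero ones have magnitude between $2^{-N}$ and $2^N$.

There are two sources of noise.

* **Weight noise $\varepsilon$.** Each weight and threshold equals its nominal value times its own measurable function of time, with values in $[1-\varepsilon,1+\varepsilon]$.
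* **Rate noise $f$**, a positive integer. The measurable functions $\xi_i$ satisfy $\sum_i|\xi_i(t)|\le f$ and $0\le\varphi(h_i)+\xi_i\le1$.

Thus any $f$ units may behave arbitrarily, and their identity may change at any time. Alternatively, every unit may be perturbed by $f/N$. A *run* is any solution of Eq 1 with such noise and with $\mathbf x(0)\in[0,1]^N$. Every run satisfies $0\le x_i\le1$, $|\dot x_i|\le1$ and $\dot x_i\ge-x_i$.

A string is presented as a sequence of pulses of height 1. The start pulse begins at time 0, and one pulse follows for each symbol. Pulses are separated by pauses in which all lines are 0. Every pulse and pause lasts at least $D$, and their lengths are otherwise arbitrary.

A network *implements* a DFA with delay $D$ if some affine function of $\mathbf x$ gives its answers. That is, for every string, every run, and every time at least $D$ after the last pulse ends, this function is positive exactly when the DFA accepts the string. We assume nothing else about how states are represented.

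### 2.2 The capacity law

Let $M(N,f,\varepsilon)$ be the largest $m$ such that every DFA with at most $m$ states is implemented by some network of $N$ units with delay $D=N$.

**Theorem 1.** *There are constants $c,C>0$ such that, for all large $N$, all $1/N\le\varepsilon\le1/2$ and all $1\le f\le cN/\log^6N$,*

$$\frac{c}{\log^{10}N}\cdot\frac{N^2}{1+\varepsilon^2f}\;\le\;M(N,f,\varepsilon)\;\le\;C\log N\cdot\frac{N^2}{1+\varepsilon^2f}.$$

The choice $D=N$ is unimportant. The same proof applies to any delay between a large constant times $\log^2N$ and a fixed power of $N$.

The law has a crossover at $\varepsilon=f^{-1/2}$. With more precise weights, tolerance of $f$ failures is nearly free. With less precise weights, capacity is inversely proportional to $f$. Theorem 1 follows from the next three theorems, which are proved in the appendix.

### 2.3 A limit that holds for every architecture

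**Theorem 2.** *Let $1\le f\le N$, $1/N\le\varepsilon\le1/2$ and $D\ge1$. Suppose that every $m$-state DFA is implemented by a network of $N$ units with delay $D$. Then $m\le CN^2$, and*

$$m\le C\,\frac{N^2}{\varepsilon^2f}\left(\log\frac{2N}{f}+\frac{\log D}{f}\right). \tag{2}$$

*Suppose instead that the networks need only withstand weight noise together with the following failures: in each interval $[j,j+1)$, the right side of the rate equation is stuck at 1 for $f$ units, and $\xi_i=0$ for all others. Then still*

$$m\le C\,\frac{N^2\log(ND)}{\varepsilon^2f}. \tag{3}$$

Take $\varepsilon$ and $f/N$ to be fixed. Then Eq 2 gives $N=\Omega(m)$, even if each transition may take time $e^f$. In this regime no distributed code improves on linear scaling.

The proof uses a learning rule. Rate noise can maintain a weak background of activity, which puts a floor under every excitatory and inhibitory current. Above this floor, a learner can predict a current to relative accuracy $\varepsilon$ while making only about $N/(\varepsilon^2f)$ mistakes. Weight noise can then replace each true current by the learner's prediction. The resulting run is determined by the short list of mistakes. Since the network must answer correctly on this run, the list has to contain the transition table.

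The argument needs only two fluctuating gains per neuron, one shared by its excitatory inputs and one by its inhibitory inputs. It applies unchanged to any Lipschitz $\varphi$ with values in $[0,1]$.

### 2.4 Two coupled maps with coded transitions

**Theorem 3.** *Let $m\ge2$, $1\le f\le m$ and $\varepsilon=1/2$. Every $m$-state DFA is implemented with delay $O(\log^2m)$ by a network of*

$$N=O\big(\sqrt{mf}\,\log^{3/2}m+f\log^3m\big)$$

*units. All synapses have the same nominal weight, and no $h_i$ ever exceeds $3/4$, so the ceiling of $\varphi$ is never used. For given $m$ and $f$, the networks differ only in the presence or absence of synapses at $O(m\log m+f\log^2m)$ fixed sites.*

The overall layout is that of Rutishauser and Douglas. There are two maps $X$ and $Y$, with transition circuits leading from $Y$ to $X$. During a pulse, $Y$ holds the old state while $X$ receives the new one. During a pause, $X$ holds the new state while $Y$ copies it. Ignoring logarithms, each map consists of $f$ copies of the binary name of the state.

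The saving comes from the transition circuits, which do not replicate the table. The table is cut into blocks of about $f$ entries, and each block is encoded as a word of about $f$ symbols in an error-correcting code. Each position of the code has its own small lookup circuit. This circuit stores $m/f$ symbols and needs $\sqrt{m/f}$ units, so that the total is $\sqrt{mf}$. A failure in one lookup circuit spoils only one symbol.

It remains to extract one entry from the retrieved word. No part of this computation can pass through fewer than $f$ units, because the noise could take over all of them. We therefore use a code that is closed under an operation which discards half of the entries without shortening the word. After logarithmically many such steps the desired entry is spread over the entire word.

### 2.5 Making use of precise weights

**Theorem 4.** *Let $m\ge2$, $1\le f\le m$ and $0\le\varepsilon\le1/2$. Every $m$-state DFA is implemented with delay $O(\log^2m)$ by a network of*

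$$N=O\big(\sqrt m\,\log^3m+\varepsilon\sqrt{mf}\,\log^5m+f\log^6m\big)$$

*units.*

Only the lookup circuits change. A sum of $n$ weights of random sign has a signal of relative size $n^{-1/2}$, which survives weight noise for $n$ up to about $\varepsilon^{-2}$. We pool the lookup circuits in groups of $n$, and superimpose $n$ entries on the same synapses using orthogonal patterns of activity. Each neuron then stores $n$ times as much.

**Proof of Theorem 1.** The upper bound follows from $m\le CN^2$ and Eq 2. For the lower bound, take $m=\lceil cN^2/((1+\varepsilon^2f)\log^{10}N)\rceil$. For small $c$ and large $N$ we have $f\le m\le N^2$, and Theorem 4 uses at most $N$ units and delay at most $N$. Any remaining units are left unconnected. ∎

## 3 Discussion

The classical embedding of automata in neuronal networks uses a unit for each pair of state and symbol (Minsky, 1967). Alon et al. (1991) reduced the number of threshold units to $O(m^{3/4})$, and Horne and Hush (1993) and Indyk (1995) to $O(\sqrt m)$. These networks are synchronous and noiseless. Cotteret et al. (2022, 2024) measured capacity and tolerance of degraded weights numerically, for particular attractor networks. By contrast, Theorem 1 concerns all networks of the form of Eq 1, and gives the joint dependence on size, synaptic precision and failures.

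Reliable computation with unreliable elements goes back to von Neumann (1956), and the use of codes in place of repetition to Taylor (1968) and Spielman (1996), among others. Zlokapa et al. (2022) study fault tolerance of analog neurons under random noise. Anshu et al. (2026) protect general circuits against a nearly linear number of adversarial errors per step. Compiling an automaton into gates of bounded fan-in cannot give Theorem 3, because $\Omega(m)$ such gates are needed just to hold the table. A smaller network must use large fan-in, and Theorem 2 limits how much large fan-in can help.

Several of our tools are borrowed. The learner in Theorem 2 uses the exponentiated gradient update (Kivinen and Warmuth, 1997). Describing an object by the mistakes of a learner is a device found in Aaronson (2005) and Hardt and Rothblum (2010). Arora et al. (2018) relate noise stability to compressibility in feedforward networks. The new step here is to make the learner's trajectory an exact run of the noisy recurrent network.

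Our code is an expander code (Tanner, 1981; Sipser and Spielman, 1996) with the decoder of Zémor (2001). It is built on an abelian lift of a graph, as in Agarwal et al. (2019) and Panteleev and Kalachev (2022). The halving operation is a step of the fast Fourier transform, related to the folding of Ben-Sasson et al. (2018). Intermediate rates are handled by hazard-free logic (Huffman, 1957; Friedrichs et al., 2018).

The scope of the limit should be kept in mind. It concerns worst-case noise that varies in time. It does not cover independent random weight fluctuations, which can be averaged, or mismatch that is purely frozen. It therefore does not contradict the simulations cited above. Our rate noise is also added after the rectification, whereas the noise equation of Rutishauser and Douglas adds it before, where strong inhibition can mask it. The constructions, on the other hand, withstand any noise within the stated bounds, including frozen mismatch.

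The constructions establish scaling laws, and their constants are large. They use inhibitory units with tonic drive rather than winner-take-all circuits. Theorem 4 also uses the ceiling of $\varphi$, and units with outgoing weights of both signs. The exact logarithmic factors remain open, as does the question of whether linear capacity is attainable when $f$ is a fixed fraction of $N$.

## 4 Appendix

### 4.1 Learning a synaptic current

Let $\mathbf q\in\mathbb R^N$ be nonnegative with $\|\mathbf q\|_1\le1$, and let $0<\gamma\le1$ and $\rho>0$. An estimate $\mathbf p$ starts at $(1/N,\dots,1/N)$. It is *wrong* at $\mathbf x\in[0,1]^N$ if

$$|\mathbf p\cdot\mathbf x-\mathbf q\cdot\mathbf x|>\gamma(\mathbf q\cdot\mathbf x+\rho).$$

A *correction* at such a point multiplies every $p_j$ by $e^{\gamma x_j/2}$ if $\mathbf p\cdot\mathbf x$ is too small, and by $e^{-\gamma x_j/2}$ if it is too large.

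**Lemma 1.** *Any sequence of corrections has length at most $J=4(1+\log N)/(\gamma^2\rho)$. Throughout, $\|\mathbf p\|_1\le2\log N+4$.*

*Proof.* The potential $\Phi=\sum_j\big(q_j\log(q_j/p_j)-q_j+p_j\big)$ is nonnegative, and is initially at most $1+\log N$. Put $\kappa=\gamma/2$ and $h=\mathbf q\cdot\mathbf x$. We use $e^{\pm\kappa x_j}\le1\pm\kappa x_j+\kappa^2x_j$. An upward correction changes $\Phi$ by at most

$$-\kappa h+(\kappa+\kappa^2)\,\mathbf p\cdot\mathbf x\le\kappa^2h-(\kappa+\kappa^2)\gamma(h+\rho),$$

and a downward correction by at most

$$\kappa h-(\kappa-\kappa^2)\,\mathbf p\cdot\mathbf x\le\kappa^2h-(\kappa-\kappa^2)\gamma(h+\rho).$$

Since $(\kappa-\kappa^2)\gamma\ge\kappa^2$, both changes are at most $-\kappa^2\rho$. This gives $J$. Finally, the $j$th term of $\Phi$ is at least $p_j/2-q_j\log2$, which bounds $\|\mathbf p\|_1$. ∎

### 4.2 Proof of Theorem 2

We may assume $m>N$, since otherwise all three bounds are immediate.

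**Test strings.** For each function $\pi:\mathbb Z_m\to\mathbb Z_m$, consider the DFA with $q\cdot a=q+1$ and $q\cdot b=\pi(q)$, whose initial and only accepting state is 0. It accepts $a^iba^j$ exactly when $\pi(i)+j=0$. So the answers on the $m^2$ strings with $0\le i,j<m$ distinguish all $m^m$ automata. Present these strings with pulses and pauses of length $D$, each starting from $\mathbf x=(1,\dots,1)$. Each test lasts at most $4mD$. Fix one network for each automaton.

**Currents.** Write the nominal input of unit $i$ as $H_i^+-H_i^-$, separating the terms with positive and negative coefficients. The threshold counts as a coefficient of a constant input. Each of these $2N$ *currents* has the form

$$H=H_0+\Lambda\,\mathbf q\cdot\mathbf x.$$

Here $H_0$ collects the input lines and the threshold, and $\Lambda$ is the power of two for which $1/2<\|\mathbf q\|_1\le1$. A current with no recurrent terms has $\Lambda=0$ and is never considered wrong.

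Put $\gamma=\varepsilon/3$. Round the nonzero coefficients of $H_0$ down to integer powers of $1+\gamma$, giving $\hat H_0$. The *header* lists these rounded coefficients and all the scales $\Lambda$. Each entry has $O(N^2)$ possible values, so there are $e^{O(N\log N)}$ headers.

**A substitute trajectory.** Set $\rho=f/(4N)$. Give each current an estimate $\mathbf p$ as in Lemma 1, and put $\hat H=\hat H_0+\Lambda\,\mathbf p\cdot\mathbf x$. Go through the tests in a fixed order, keeping the estimates from one test to the next, with the dynamics

$$\dot x_i+x_i=\max\Big\{\frac f{2N},\ \varphi(\hat H_i^+-\hat H_i^-)\Big\}. \tag{4}$$

Inspect the estimates at the start of each test, and then at intervals of $\Delta=\gamma\rho/(2\log N+6)$. Let $k=\lfloor f/2\rfloor+1$. At an inspection, as long as at least $k$ estimates are wrong, correct a batch of exactly $k$ of them. By Lemma 1 there are at most $2NJ/k$ batches in all.

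**This trajectory is a run of the true network.** Eq 4 keeps every rate at least $f/(2N)$. Hence every current satisfies

$$H\ge\rho\Lambda. \tag{5}$$

Consider an estimate that is not wrong at the end of an inspection. Until the next inspection each rate moves by at most $\Delta$, so $|\mathbf p\cdot\mathbf x-\mathbf q\cdot\mathbf x|\le\gamma(\mathbf q\cdot\mathbf x+2\rho)$. With Eq 5 this gives

$$|\hat H-H|\le\gamma H+2\gamma\rho\Lambda\le\varepsilon H.$$

Multiplying all coefficients of this current by $\hat H/H$ is therefore admissible weight noise, and it turns $H$ into $\hat H$. (If $H=0$, use the factor 1.) For a unit both of whose currents are treated in this way, Eq 4 is Eq 1 with $0\le\xi_i\le f/(2N)$. At most $f/2$ other units remain, and for them Eq 4 is Eq 1 with $|\xi_i|\le1$. The total rate noise is at most $f$. So the readout is correct at the end of every test.

**Counting.** Record the header and, for each batch in order, the inspection at which it occurs, its $k$ currents, and the directions of their corrections. This record determines all the trajectories of Eq 4, without any further knowledge of the network.

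There are $(mND)^{O(1)}$ inspections, and at most $(4eN/k)^k$ choices of currents and directions for a batch. Given a record, affine functions classify its $m^2$ endpoints in at most $(m^2+1)^{N+1}$ ways, by Sauer's lemma. All $m^m$ patterns of answers must occur. Therefore

$$m\log m\le CN\log m+C\,\frac{N^2\log N}{\varepsilon^2f}\left(\log\frac{2N}f+\frac{\log(mND)}f\right).$$

Divide by $\log m$. Since $m>N$, we have $\log N\,\log(mND)/\log m\le2\log N+\log D$. Also $(\log N)/f=O(\log(2N/f))$. This proves Eq 2.

To obtain $m\le CN^2$, put every coefficient into $H_0$. No corrections are then needed, and there are $e^{O(N^2\log N)}$ headers.

**Stuck units only.** Let $K=\lceil C(N/f)\log(mND)\rceil$. Move the $K$ largest recurrent terms of each current into $H_0$, or all of them if there are fewer, and define $\Lambda$ and $\mathbf q$ from the rest. There are now $e^{O(NK\log N)}$ headers.

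Choose the $f$ stuck units of each unit interval uniformly at random, using the same schedule in every test. Consider a current with $\Lambda>0$, and let $\omega$ be its $K$th largest recurrent coefficient. Truncate all its recurrent coefficients at $\omega$. Their sum $\Lambda'$ is at least $\max\{K\omega,\Lambda/2\}$. By the Chernoff bound for sampling without replacement (Hoeffding, 1963), their sum over a stuck set is at least $f\Lambda'/(2N)$, except with probability $e^{-fK/(8N)}$. For large $C$, this holds for all currents and all intervals with probability at least $1/2$. So one fixed schedule has this property for at least half of the $m^m$ networks.

A unit stuck during one interval has rate at least $(1-1/e)/e>1/5$ throughout the next. In the first interval all rates are at least $1/e$. Hence Eq 5 holds for these networks with $\rho=f/(20N)$.

Now repeat the argument with $k=1$. Replace the right side of Eq 4 by 1 for stuck units and by $\varphi(\hat H_i^+-\hat H_i^-)$ for the others. No estimate is left wrong, so no further rate noise is needed. The count becomes

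$$m\log m\le C\,\frac{N^2}{\varepsilon^2f}\log N\,\log(mND),$$

which gives Eq 3. ∎

### 4.3 Gates and modules

In the rest of the appendix $\varepsilon\le1/2$ and $f\le m$. We may assume that $m$ is large, by adding unused states. Put $\eta=1/2000$. A unit or input line *shows 1* if its rate is at least $1/16$, and *shows 0* if its rate is at most $3\eta$.

A *gate* is a unit with nominal threshold $-1/2$ and nominal weight $-24$ from each of its inputs. Under noise its tonic drive lies in $[1/4,3/4]$, and its weights have magnitude in $[12,36]$. Its intended function is NOR. A *module* is an acyclic circuit of gates. Each gate either has a single external input, or has inputs only from earlier gates of the module. An output of the module may be fed back as one of its external inputs. Distinct modules share no units.

Suppose that some external inputs have known logical values. In successive rounds, a gate becomes *determined* with value 0 if one of its inputs is already known to be 1. It becomes determined with value 1 if all its inputs are already known to be 0.

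Any Boolean function of a bounded number of bits has a module of bounded size whose output is determined whenever all completions of the known inputs give the same value (Huffman, 1957). To see this, take the OR of all conjunctions of literals that imply the function. If all completions give 1, the known literals form one of these conjunctions. If all give 0, each conjunction contains a literal known to be false. We always implement functions of boundedly many bits in this way.

Define the filtered noise

$$\nu_i(t)=\int_0^te^{-(t-t')}|\xi_i(t')|\,dt',\qquad \nu_Q=\sum_{i\in Q}\nu_i .$$

Note that $\sum_i\nu_i\le f$. A module $Q$ is *quiet* on an interval $I$ if $\nu_Q\le\eta$ there. The maximum of $\nu_Q$ on $I$ is at most its initial value plus $\int_I\sum_{i\in Q}|\xi_i|$. Summing over modules gives

$$\#\{\text{modules not quiet on }I\}\le f(1+|I|)/\eta. \tag{6}$$

**Lemma 2.** *Let a module of fan-in at most $P$ be quiet on $[t_0,t_1]$, and let its known inputs show their values throughout this interval. Put $\lambda=\log(P/\eta)$. On $[t_0+j\lambda,t_1]$, a gate $i$ determined in round $j$ satisfies*

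$$x_i\ge3/16\quad\text{if its value is 1},$$

$$x_i(t)\le e^{-(t-t_0-(j-1)\lambda)}+\nu_i(t)\le\eta/P+\nu_i(t)\quad\text{if its value is 0}.$$

*If $t_0+j\lambda\le t_1$, the gate shows its value on $[t_0+j\lambda,\,t_1+\eta]$.*

*Proof.* Use induction on $j$, and consider times after $t_0+(j-1)\lambda$. A gate with value 0 has an input of rate at least $1/16$. So $h_i\le3/4-12/16=0$, and integrating Eq 1 gives the bound.

For a gate with value 1, the input rates sum to at most $3\eta$. This holds by assumption for an external input, and internal inputs contribute at most $P\cdot\eta/P+\nu_Q$. So $h_i\ge1/4-108\eta$. After a further time $\lambda$,

$$x_i\ge(1/4-108\eta)(1-\eta)-\eta\ge3/16.$$

The last statement follows from $|\dot x_i|\le1$. ∎

### 4.4 A code that can be folded

Let $\ell=\lceil3\log_2m\rceil$ and $L<\ell$. Let $G=\{0,1\}^L$ under addition modulo 2. Put $B=2^L$ and $\chi_w(g)=(-1)^{w\cdot g}$.

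**Lemma 3.** *There are constants $d$ and $\alpha>0$ with the following property. There is a set $E$ of size $d\ell$ and a linear code $\mathcal C$ over $\mathbb F_3$, whose $R=d\ell B$ positions are the pairs $(e,g)\in E\times G$, such that:*

*(a) $\mathcal C$ is invariant under translations of $g$.*

*(b) There is a linear map $\Psi:\mathbb F_3^E\to\mathbb F_3^\ell$ that is onto when restricted to each of the spaces*

$$\mathcal C_w=\{\zeta:\text{ the word }(e,g)\mapsto\chi_w(g)\zeta(e)\text{ lies in }\mathcal C\},\qquad w\in G.$$

*(c) There is a cleaning map on words, each output symbol of which depends on at most $d^2$ input symbols. For each set $S$ of at most $\alpha R$ positions there is a set $S'$, with $|S'|\le|S|/100$, such that any word agreeing with a codeword outside $S$ is mapped to a word agreeing with that codeword outside $S'$. The binary repetition code on the same positions also has such a map.*

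*Proof.* We first construct a graph. For every degree $d\ge3$ and every size there is a $d$-regular bipartite multigraph whose biadjacency matrix has second singular value at most $2\sqrt{d-1}$ (Marcus et al., 2018). Take one with $\ell$ vertices on each side, edge set $E$ and matrix $A_0$.

Give each edge $e=(i,j)$ an independent uniform label $g_e\in G$. In the lifted graph, the edge $(e,g)$ joins $(i,g)$ to $(j,g+g_e)$. In the basis of characters, the lifted matrix splits into blocks $A_w$, where $A_w$ is $A_0$ with the sign $\chi_w(g_e)$ on edge $e$. For each $w\ne0$ these signs are independent and uniform.

Let $d=12\kappa^6$, where $\kappa$ is a large integer. Fix $w\ne0$ and unit vectors $\mathbf a,\mathbf b\in\mathbb R^\ell$. Call a coordinate large if its magnitude exceeds $\kappa/\sqrt\ell$. The large coordinates of a unit vector have $\ell_1$ norm at most $\sqrt\ell/\kappa$. Nonnegative vectors of norm at most 1 satisfy

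$$\mathbf a'^{\top}A_0\mathbf b'\le(d/\ell)\|\mathbf a'\|_1\|\mathbf b'\|_1+2\sqrt d.$$

So the terms of $\mathbf a^\top A_w\mathbf b$ that involve a large coordinate contribute at most $2d/\kappa+4\sqrt d$. The remaining terms are at most $d\ell$ independent signs with coefficients at most $\kappa^2/\ell$. By Hoeffding's inequality, their sum exceeds $d/\kappa$ with probability at most $e^{-d\ell/(2\kappa^6)}=e^{-6\ell}$.

The unit sphere has a $1/4$-net of at most $9^\ell$ points, and $\|A_w\|$ is at most twice the maximum over pairs from this net. Since $2^L81^\ell e^{-6\ell}<1$, some choice of labels makes the second singular value of the lift at most $\mu d$, where $\mu=6/\kappa+8/\sqrt d$.

Put $\theta=1/100$ and $\alpha=\theta^2/2$. Take $\kappa$ so large that $4\mu^2/\theta^3\le1/100$, and that the Gilbert–Varshamov bound supplies a ternary linear code $\mathcal C_{\rm in}$ of length $d$, codimension at most $d/4$ and distance greater than $2\theta d$. Order the edges at each base vertex, and lift these orders. Let $\mathcal C$ consist of the words whose restriction to each vertex of the lift lies in $\mathcal C_{\rm in}$. Property (a) is immediate.

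For (b), membership in $\mathcal C_w$ imposes at most $d/4$ linear conditions at each of the $2\ell$ base vertices. So $\dim\mathcal C_w\ge d\ell/2$. A random $\Psi$ fails to be onto on this space with probability at most $3^{\ell-d\ell/2}$. A union bound over $w$ gives (b).

For (c), replace the word at each left vertex by a nearest word of $\mathcal C_{\rm in}$, and then do the same at each right vertex. Let $V_1$ be the set of left vertices with more than $\theta d$ edges in $S$. Let $V_2$ be the set of right vertices with more than $\theta d$ edges to $V_1$. Only the edges at $V_2$ can be wrong afterwards, and we take these as $S'$. We have $|V_1|\le|S|/(\theta d)\le\theta R/(2d)$. The expander mixing lemma then gives

$$\theta d|V_2|\le\tfrac12\theta d|V_2|+\mu d\sqrt{|V_1||V_2|}.$$

Hence $|S'|=d|V_2|\le4\mu^2|S|/\theta^3\le|S|/100$. For the repetition code, use majorities at the vertices. ∎

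We encode a block of $B$ entries $\tau_w\in\{0,1\}^\ell$, indexed by $w\in G$, as follows. Choose $\zeta_w\in\mathcal C_w$ with $\Psi\zeta_w=\tau_w$, and form the codeword

$$z(e,g)=\sum_{w}\chi_w(g)\zeta_w(e). \tag{7}$$

To extract entry $w$, apply for $j=1,\dots,L$ the *fold*

$$z(e,g)\ \leftarrow\ z(e,g)+(-1)^{w_j}z(e,g+1_j), \tag{8}$$

where $1_j$ is the $j$th unit vector. By (a), every intermediate word is a codeword. The $j$th fold removes the terms of Eq 7 whose index differs from $w$ in bit $j$, and multiplies the others by $2=-1$. The final word is $(-1)^L\chi_w(g)\zeta_w(e)$. Therefore, for *every* $g$, applying $\Psi$ to the symbols $z(\cdot,g)$ gives $\pm\tau_w$. Testing which coordinates are nonzero recovers $\tau_w$.

### 4.5 Holding and loading a state

Apart from the timers defined next, every module we use has either bounded depth and fan-in at most $m$, or bounded fan-in and depth $O((\log\log m)^2)$. We can thus fix $\sigma=\Theta(\log m)$, with $\sigma\ge6\log m$, such that the settling time $j\lambda$ of Lemma 2 is at most $\sigma/2$ in all these modules.

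**Timers.** A timer is a module that watches one condition on the input lines. The condition is either that a given line is 1, or that all lines are 0. A gate $p_0$ computes the negation of the condition in bounded depth. It is followed by a chain of $\lceil4\sigma\rceil$ pairs of inverters, whose outputs are $p_1,\dots,p_{\rm last}$. The output of the timer is the NOR of $p_0$ and $p_{\rm last}$. The fan-in is bounded, so the whole timer settles within $K_0\sigma$ for a constant $K_0$.

A timer that is quiet on $[t-(K_0+4)\sigma,t]$ behaves as follows at time $t$. (Intervals of quietness are always intersected with $[0,\infty)$.)

1. It shows 1 if the condition has held for the last $K_0\sigma$.
2. It shows 0 if the condition has failed for the last $\sigma$.
3. It shows 0 if the condition became true at some $t_0\in[t-4\sigma,t]$, after failing for at least $K_0\sigma$.

The first two statements follow from Lemma 2. For the third, all $p_j$ have rate at least $3/16$ at time $t_0$. Since $\dot x\ge-x$ and $3/e>1$, the gate $p_0$ shows 1 until $t_0+1$. The estimates of Lemma 2 for the next pair of inverters therefore persist until $t_0+1$, and so $p_1$ shows 1 until $t_0+2$. Continuing in this way, $p_{\rm last}$ shows 1 until $t$, and it keeps the output at 0.

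**Soundness.** Call a module *quiet at $t$* if it and its timers, if any, are quiet on $[t-(K_0+6)\sigma,t]$. By Eq 6, all but

$$F=\big\lceil f\,(1+(K_0+6)\sigma)/\eta\big\rceil=\Theta(f\log m)$$

modules are quiet at any $t$. Call a module *sound at $t$*, for specified output values, if it shows those values throughout $[t-\sigma,t]$. Applying Lemma 2 on $[t-2\sigma,t-\eta]$ gives the following rule.

> **(S)** A module that is quiet at $t$ is sound at $t$ if its outputs are determined by timer values that hold on $[t-2\sigma,t]$, together with outputs of modules that are sound at both $t-\sigma$ and $t-\eta$.

The rule refers only to soundness at earlier times, so it can be applied to recurrent circuits.

**Maps.** A map has one module for each of the $R$ positions. Each module has $\ell$ output bits. The map has a bounded number of mutually exclusive *load conditions*. For each condition, each module has a private timer and a source of $\ell$ bits.

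If one of its timers has value 1, the module copies the corresponding source (the first, if there are several). Otherwise each output bit is the result of the repetition-code cleaning map, applied to that bit across the map. Thus each output is a function of boundedly many bits.

Assume $D\ge(K_0+6)\sigma$. Let $\beta(t)$ be the number of modules of the map that are not sound at $t$ for a given word.

**Lemma 4.** *Let a load condition hold during the pulse or pause $[t_0,t_1]$, and let the next load condition of this map begin at $t_2\ge t_1+D$, possibly $t_2=\infty$. Suppose that, for each $t\in[t_1-\sigma,t_1+3\sigma]$, all but $b$ modules have a source that is sound for the word at both $t-\sigma$ and $t-\eta$. Suppose also that $4(b+F)\le\alpha R$. Then*

$$\beta\le2(b+F)\ \text{ on }[t_1-\sigma,\ t_2+4\sigma],$$

$$\beta\le2F\ \text{ on }[t_1+C\sigma\log(2+b/F),\ t_2+4\sigma].$$

*Proof.* For $t\in[t_1-\sigma,t_1]$, the relevant timer of a quiet module shows 1 and its other timers show 0. So (S) gives $\beta(t)\le b+F$.

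For $t\in(t_1,t_1+3\sigma]$, treat the relevant timer as unknown. The output is still determined if the source and the cleaning map both give the word. Let $S$ be the set of modules of the map that are unsound at $t-\sigma$ or $t-\eta$. If $|S|\le\alpha R$, Lemma 3(c) gives

$$\beta(t)\le b+F+\frac{\beta(t-\sigma)+\beta(t-\eta)}{100}. \tag{9}$$

For $t\in(t_1+3\sigma,t_2+4\sigma]$, all timers of a quiet module show 0 on $[t-2\sigma,t]$, by properties 2 and 3. Then Eq 9 holds without the term $b$.

Induction over time intervals of length $\eta$ now gives $\beta\le2(b+F)$, which also keeps $|S|\le\alpha R$. After $t_1+3\sigma$, a bound $\beta^*$ improves to $F+\beta^*/50$ in each further time $\sigma$. The fixed point is $50F/49$, and the second claim follows. ∎

### 4.6 Proof of Theorem 3

Set $Z=21F$. Let $B$ be the least power of two with $B\ge28Z/\alpha$, and let $A$ be the least power of two with $A^2B\ge m$, where $A\ge1$. Give each state a distinct address $(u,v,w)$, with $u,v\in\{1,\dots,A\}$ and $w\in G$. The initial state gets a fixed address. The *name* of a state consists of its address in binary and a bit saying whether it accepts, padded to length $\ell$. For large $m$ this fits, and $L<\ell$.

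**The two maps.** Map $Y$ loads when all input lines are 0, and the source of $Y_r$ is $X_r$. Map $X$ has one load condition for each input line. For the start line, the source is the name of the initial state, supplied by constant gates within the module. For a symbol $a$, the source is a transition circuit with the following three parts. Ternary symbols are represented by two bits.

**Lookup stage.** For each $(u,v)$, use Eq 7 to encode the names of $q\cdot a$, for the states $q$ with addresses $(u,v,\cdot)$, as a codeword $z^{u,v}$. Unused addresses get arbitrary entries. The lookup module at position $r$ reads $(u,v)$ from $Y_r$ and outputs $z^{u,v}(r)$.

This module needs only $O(A+\ell)$ gates and bounded depth. It has a detector for each value of $u$, and a negated detector for each value of $v$. For each output bit and each $v$, one gate is inhibited by the negated detector of $v$, and by the detectors of those $u$ for which that bit of $z^{u,v}(r)$ is 0. The output bit is the OR of these $A$ gates.

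**Folding stages.** There are $L$ stages of $R$ modules. Stage $j$ applies the fold of Eq 8 followed by the cleaning map. The fold at position $r$ uses the bit $w_j$ read from $Y_r$. Each module computes one symbol of the result, and so has bounded size.

**Output stage.** For each $g\in G$, one module applies $\Psi$ to the symbols at positions $(\cdot,g)$ and tests which coordinates are nonzero. It has $O(\ell^2)$ gates, bounded fan-in and depth $O(\log\ell)$. It is the source for the $d\ell$ modules $X_{(e,g)}$.

**Errors in a transition circuit.** Suppose that, at each time in $[t',t'']$, at most $10F$ modules of $Y$ are unsound for the name of $q$. By (S),

$$\text{at most }Z\text{ lookup modules are unsound at each time in }[t'+3\sigma,t'']. \tag{10}$$

If a stage has at most $Z$ unsound modules at both $t-\sigma$ and $t-\eta$, the next folded word is known outside $4Z+20F\le5Z\le\alpha R$ positions. By Lemma 3(c) and (S), the next stage has at most $5Z/100+F\le Z$ unsound modules at $t$. Each symbol of the last stage is read by one output module. So on $[t'+(L+4)\sigma,t'']$, at most $2Z+F\le3Z$ output modules are unsound for the name of $q\cdot a$.

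**Induction over the input.** Take $D=C\sigma\log m$ with $C$ large. Let a pulse end at $t_1$, let $q$ be the state of the DFA after it, and let the next pulse occupy $[t_2,t_3]$. We claim that on $[t_1+D/2,\,t_2+4\sigma]$ at most $2F$ modules of $X$ are unsound for the name of $q$.

For the start pulse this is Lemma 4 with $b=0$, whatever the initial rates. Suppose the claim holds for one pulse. Lemma 4 then applies to $Y$, during the pause $[t_1,t_2]$, with $b=4F$. So $Y$ has at most $10F$ unsound modules on $[t_2-\sigma,t_3+4\sigma]$.

By the preceding paragraph, Lemma 4 now applies to $X$ during $[t_2,t_3]$, for the name of the next state, with $b=6Zd\ell$. Its hypothesis holds because

$$4(b+F)\le28Zd\ell\le\alpha R.$$

This proves the claim for the next pulse.

After the last pulse the claim holds with $t_2=\infty$, and $Y$ loads permanently. By (S), from time $t_1+D$ on, at most $5F\le R/100$ modules of $Y$ are unsound. The mean rate of their accept bits, taken over all of $Y$, is then at least $0.99/16$ if the string is accepted, and at most $3\eta+0.01$ otherwise. Comparing this mean with $1/32$ is the required readout.

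**Size.** The maps, timers, folding stages and output stages use $O(R\log m)$ units. The lookup stages use $O(R(A+\ell))$. We have $B=\Theta(f\log m)$, $R=\Theta(B\log m)$ and $A\le1+2\sqrt{m/B}$, which gives the stated size.

The automaton affects only $O(RA^2)$ possible synapses in the lookup modules, and one synapse in each module of $X$ that sets the accept bit of the initial state. This is $O(m\log m+f\log^2m)$ sites. ∎

### 4.7 Proof of Theorem 4

Let $c_0$ be a small constant. If $\varepsilon^2\log m>c_0$, the result follows from Theorem 3. Otherwise we replace the lookup stage. The rest of section 4.6 used only Eq 10, $Z\ge21F$ and $B\ge28Z/\alpha$. It therefore suffices to prove Eq 10 for the new stage.

Take $Z=\lceil C_1F\log^2m\rceil$ with $C_1$ large, and define $B$ from $Z$ as before. Let $n=2^{L'}$ be the largest power of two with

$$n\le B,\qquad \varepsilon^2n\log m\le c_0.$$

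Addresses now have the form $(u,v,y,w)$ with $y\in\{0,1\}^{L'}$, and $A\ge1$ is the least power of two with $A^2nB\ge m$. Names still fit into $\ell$ bits. The lookup stage must produce a codeword $z^{u,v,y}$.

**Signs.** Write each of the two bits of $z^{u,v,y}(r)$ as a sign, and express this sign as the product of two signs, the first of which is chosen independently and uniformly at random. This gives signs $S^j_r(u,v,y)$ for $j=1,\dots,4$. For each fixed $j$ they are independent and uniform.

**Rows.** Split the $R$ positions into groups of $n$. Each group has $2An$ *row* modules, indexed by $(u',g,\pm)$ with $1\le u'\le A$ and $g\in\{0,1\}^{L'}$. A row is *active*, with intended output 1, if $u=u'$ and $\chi_y(g)$ has the indicated sign. So $n$ rows of each group are active. For large $m$ there are at most $m^2$ rows in all.

Each row evaluates its condition on $k_0$ independently and uniformly chosen modules of $Y$, where $k_0=\Theta(\log m)$ is odd. It takes the majority with an AND/OR sorting network (Batcher, 1968), and ends with two inverters. It has $O(\log^2m)$ gates, bounded fan-in and depth $O((\log\log m)^2)$. Since the sorting network is monotone, the output is determined whenever a majority of the chosen modules are known and agree.

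Fix a set of $30F\le R/100$ modules of $Y$. A given row has a majority of its choices in this set with probability at most $2^{k_0}10^{-k_0}$. Choose $k_0$ so that $Rm^25^{-k_0}<1$. By a union bound over this set and over sets of $30F$ rows, we can fix the choices so that no set of at most $30F$ modules contains a majority of the choices of $30F$ rows.

**Summing units.** For each position $r$, each $v'\le A$ and each $j\le4$ there is a unit with threshold 0. It receives from row $(u',g,\pm)$ of its group the weight

$$\pm\frac2n\sum_{y'}S^j_r(u',v',y')\chi_{y'}(g). \tag{11}$$

If active rows have rate $1/2$ and the others rate 0, orthogonality of the characters shows that its nominal input is exactly $S^j_r(u,v',y)$.

A final module at position $r$ reads $v$ from $Y_r$, selects the four summing units with $v'=v$, and reconstructs $z^{u,v,y}(r)$. It has $O(A+\ell)$ gates and bounded depth, and its output is determined even if the unselected units are unknown. These final modules play the role of the lookup modules in Eq 10. For the purposes of quietness and soundness, each summing unit counts as a module.

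**Two properties of the weights.** For each group, $v'$ and $j$, let $V$ be the $n\times2An$ matrix of Eq 11. We claim that the signs can be fixed so that all these matrices satisfy

$$\max|V_{ri}|\le C\sqrt{\frac{\log m}{n}}, \tag{12}$$

$$\|V\boldsymbol\delta\|_2^2\le C\|\boldsymbol\delta\|_1\log m\quad\text{whenever }\|\boldsymbol\delta\|_\infty\le1\text{ and }\|\boldsymbol\delta\|_1\le n. \tag{13}$$

Eq 12 holds with probability close to 1 by Hoeffding's inequality, since there are only polynomially many entries.

For Eq 13, first let $\boldsymbol\delta$ have entries in $\{0,\pm1\}$, with $k$ of them nonzero and $1\le k\le n$. The coordinates of $V\boldsymbol\delta$ are independent sums of random signs. By Parseval's identity each has variance at most $8k/n$. Such a sum $\Sigma$ satisfies $\mathbb E\exp(n\Sigma^2/(32k))\le\sqrt2$. Hence

$$\Pr\big[\|V\boldsymbol\delta\|_2^2>Ck\log m\big]\le2^{n/2}m^{-Cn/32}.$$

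There are $m^{O(n)}$ choices of matrix and vector, so a union bound applies for large $C$.

A general $\boldsymbol\delta$ with $\|\boldsymbol\delta\|_1\ge1$ is a convex combination of vectors with entries in $\{0,\pm1\}$ and at most $\lceil\|\boldsymbol\delta\|_1\rceil$ nonzero entries. Vectors of smaller norm follow by scaling. This proves Eq 13.

**Errors of the rows.** Assume the hypothesis of Eq 10, and let $t\in[t'+2\sigma,t'']$. All but $30F$ modules of $Y$ show the correct name throughout $[t-3\sigma,t]$. So all but $31F$ rows are quiet and correctly determined on this interval.

Consider such a row $Q$, with output rate $x$, at a time $\tau\in[t-2\sigma,t]$. If it is inactive, Lemma 2 gives $x(\tau)\le m^{-2}+\nu_Q(\tau)$. If it is active, apply the same lemma to the single input of its last gate, and integrate Eq 1 from $t-5\sigma/2$. This gives

$$|x(\tau)-\tfrac12|\le\frac\varepsilon2+m^{-2}+\nu_Q(\tau)+36\int_0^\tau e^{-(\tau-\tau')}\nu_Q(\tau')\,d\tau'.$$

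Here $m^{-2}$ bounds the transient $(1+36s)e^{-s}$ for $s\ge\sigma/2$.

Thus the vector of row rates is its ideal value, plus an error of at most $\varepsilon/2$ on each active row, plus a remainder $\boldsymbol\delta(\tau)$ with $\|\boldsymbol\delta\|_\infty\le1$. Summing over all rows,

$$\|\boldsymbol\delta(\tau)\|_1\le31F+1+37f=O(F).$$

**Errors of the summing units.** Consider only the $4R$ summing units with $v'=v$. Call one *disturbed* at time $\tau$ if its input differs from its intended sign by more than $1/2$. Let $\boldsymbol\delta'$ be the part of $\boldsymbol\delta$ belonging to one group.

If $\|\boldsymbol\delta'\|_1>n$, the group has at most $4n<4\|\boldsymbol\delta'\|_1$ disturbed units. Otherwise its row rates sum to at most $2n$. By Eq 12, the weight noise and the errors $\varepsilon/2$ together change each input by $O(\varepsilon\sqrt{n\log m})$, which is at most $1/4$ for small $c_0$. A disturbed unit then has $|(V\boldsymbol\delta')_r|>1/4$. By Eq 13 there are $O(\|\boldsymbol\delta'\|_1\log m)$ such units.

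So $O(F\log m)$ units are disturbed at each instant. Consequently only $O(F\sigma\log m)=O(F\log^2m)$ units are disturbed for a total time exceeding $\eta$ during $[t-2\sigma,t]$.

Take any other selected unit that is quiet at $t$. On $[t-\sigma,t]$, its rate is at most $e^{-\sigma}+2\eta\le3\eta$ if its sign is $-1$. Its rate is at least $(1-e^{-\sigma})/2-2\eta\ge1/16$ if its sign is $+1$. It is therefore sound at $t$. Applying (S) to the final modules proves Eq 10 for large $C_1$. None of the constants in these estimates depends on $C_1$ once $m$ is large.

**Size.** The rows dominate the count, so $N=O(RA\log^2m)$. We have $R=\Theta(B\log m)$ and $A\le1+2\sqrt{m/(nB)}$. Therefore

$$N=O\big(B\log^3m+\sqrt{mB/n}\,\log^3m\big).$$

Finally $B=\Theta(f\log^3m)$ and $B/n=O(1+\varepsilon^2f\log^4m)$, which gives the stated size. The nonzero weights of Eq 11 have magnitude between $2/n$ and 2, within the permitted range. ∎

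### 4.8 Summary of constraints

The constants $\eta$, $d$, $\alpha$ and $K_0$ are fixed first. The remaining parameters are chosen in the following order.

| Parameter | Theorem 3 | Theorem 4 |
|---|---|---|
| Name length $\ell$ and window $\sigma$ | $\Theta(\log m)$ | $\Theta(\log m)$ |
| Bound $F$ on modules that are not quiet | $\Theta(f\log m)$ | $\Theta(f\log m)$ |
| Bound $Z$ on lookup errors | $21F$ | $\Theta(F\log^2m)$ |
| Entries per block $B$ | $\ge28Z/\alpha$ | $\ge28Z/\alpha$ |
| Code length $R$ | $d\ell B$ | $d\ell B$ |
| Superimposed entries $n$ | 1 | $n\le B$ and $\varepsilon^2n\log m\le c_0$ |
| Side $A$ of a lookup table | $A^2B\ge m$ | $A^2nB\ge m$ |
| Delay $D$ | $\Theta(\log^2m)$ | $\Theta(\log^2m)$ |
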